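# How Many Resources Can a Blockchain Price? (Essentially) Tight Welfare Bounds for Smooth Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Angeris, Diamandis, and Moallemi showed that simple fee rules have average regret $O(1/\sqrt T)$ over $T$ blocks, for any number $m$ of resources, when regret is measured on a dual function. In this paper we determine how much of this guarantee survives when we measure the welfare that blocks realize, against the fixed prices that maximize it. We assume that the network's loss is an integer power $s$ of each resource's usage above target, that prices are capped below the marginal loss of a full block, and that an oblivious adversary chooses uniformly analytic demand curves. If the rule sees the usage and total value of each block, the best possible average welfare gap is $T^{-\min\{1/2,\,(s+1)/(m+2)\}}$, up to logarithmic factors. If it sees only usage, the $1/2$ becomes $1/3$. So, up to logarithmic factors, the rate $1/\sqrt T$ is attainable exactly when values are visible and $m\le 2s$: two resources for a linear penalty and four for a quadratic one. The lower bounds hold for i.i.d. polynomial demand. The matching upper bounds are nonconstructive.

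## 1 Introduction

A blockchain posts prices for its resources before it knows which transactions will compete for the next block. It then sees the block that was built at those prices and adjusts them. Ethereum does this for gas and blobs, and recent proposals price execution, data, and state separately [WSLV26].

**Dual regret.** Diamandis et al. [DECA23] define the welfare of a block as the value of its transactions minus a convex loss suffered by the network. They derive fee rules as gradient methods on the dual of the welfare problem. Angeris, Diamandis, and Moallemi [ADM24] prove that these rules have average regret $O(1/\sqrt T)$ on the dual function, even against an adversary. The exponent does not depend on the number of resources.

**Realized welfare.** This result is presented as a bound on a welfare gap, but the dual function is only an upper bound on welfare. The two agree when supply meets demand in the block at hand. A price that clears the market on average can still overfill some blocks and underfill others. It is then natural to ask whether any rule has an $O(1/\sqrt T)$ guarantee for welfare itself.

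A short example in §2.2 shows that no rule has a vanishing gap against the unrestricted adversary. That example uses demand which jumps across an exponentially small range of prices. We therefore take up the question, raised in [ADM24, §3.5], of a more natural adversary. Ours may change demand arbitrarily from block to block, but each block's demand must respond smoothly to prices.

**This paper.** We find the optimal welfare gap against an oblivious adversary with analytic demand. The loss is the $s$th power of usage above target, and prices are capped below the marginal loss of a full block. The case $s=1$ has the dual function used to model EIP-1559 in [ADM24], and $s=2$ is the quadratic penalty also discussed there. Up to logarithmic factors, the optimal gap is $T^{-\alpha}$, with the following exponents.

| The rule sees | $\alpha$ | $s=1$ and $m=1,2,3,4,5$ |
|---|---|---|
| usage and value | $\min\{1/2,\ (s+1)/(m+2)\}$ | $1/2,\ 1/2,\ 2/5,\ 1/3,\ 2/7$ |
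| usage only | $\min\{1/3,\ (s+1)/(m+2)\}$ | $1/3,\ 1/3,\ 1/3,\ 1/3,\ 2/7$ |

The dependence on $m$ does not need complicated demand curves: for $s=1$, quadratic ones suffice. It comes from the singularity that the designer places at the target. When values are visible, each additional derivative of the loss lets the chain price exactly two more resources at the square root rate.

### 1.1 Related work

**Blockchain resource pricing.** The closest work is [ADM24], whose welfare objective we use. Crapis, Moallemi, and Wang [CMW23] study linear demand with random intercepts and slopes, with the aim of tracking a target. Such blocks are the main ingredient of our lower bound. Other work bounds the welfare of patient bidders under capacity constraints [BN25, BEN25], or compares one and several prices at equilibrium [KKPZ25].

**Learning prices for welfare.** Roth et al. [RSUW20] and Ji, Mehta, and Telgarsky [JMT18] obtain rates whose exponents do not depend on the dimension. Their supply constraints or convex costs apply to expected or total consumption, while our loss applies to each block. Cesa-Bianchi, Colomboni, and Kasy [CCK25] obtain the rate $T^{-1/3}$ for a single tax, where surplus must be inferred by integrating demand. Our exponent $1/3$ has the same cause. Treating welfare as a generic function of smoothness $s$ gives only the exponent $s/(m+2s)$, even with visible values and i.i.d. blocks [Kle04, LWS21].

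**Techniques.** The upper bound uses the information-theoretic analysis of Thompson sampling [RV16], minimax duality [BDKP15, LS19], and a decomposition across scales in the spirit of chaining [CGGG17]. To gain the last order of approximation, we combine one-sided polynomial approximation [Fre55] with Minty's change of variables for monotone maps [Min62]. The lower bound hides a bump, as in [Kle04]. Since polynomial demand cannot be changed locally, we assemble the bump from many slopes. This uses the link between random coefficients and tomography known from econometrics [HKM10].

## 2 Problem set up

### 2.1 The welfare problem

**Resources and loss.** There are $m$ resources, with targets $b^\star$ and limits $b$, where $0<b_i^\star<b_i$. For an integer $s\ge1$ and $\lambda>0$, the loss at usage $0\le y\le b$ is
$$
\ell(y)=\sum_{i=1}^m\ell_i(y_i),\qquad \ell_i(x)=\lambda\,(x-b_i^\star)_+^s .
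$$
Prices lie in $P=[0,M]^m$. We assume that the cap is below the marginal loss of a full block:
$$
0<M<\ell_i'(b_i),\qquad i=1,\dots,m. \tag{1}
$$

**Demand curves.** As in [ADM24], the builder maximizes the value of the included transactions minus their fees. The optimal surplus $h(p)$ is convex in $p$. When it is differentiable, the block's usage, value, and *welfare* are
$$
y(p)=-\nabla h(p),\qquad v(p)=h(p)+p\cdot y(p),\qquad W(p)=v(p)-\ell(y(p)).
$$
A block is thus determined by its demand curve $y$ and the constant $v(0)$:
$$
v(p)=v(0)+p\cdot y(p)-\int_0^1p\cdot y(xp)\,dx. \tag{2}
$$

**Smooth demand.** Fix a constant $K$. We call a block *smooth* if, on $P$:

1. $h$ is convex, $0\le h\le K$, and $0\le y\le b$;
2. the first and second partial derivatives of $y$ are continuous and bounded by $K$;
3. for every $D\ge0$, each $y_i$ is uniformly within $Ke^{-D/K}$ of a polynomial of degree at most $D$.

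The last condition is the usual quantitative form of analyticity. For suitable $K$, it covers polynomial, exponential, and logit demand.

On any finite grid of prices, a smooth block is an instance of the model of [ADM24]. Offer one bundle with usage $y(z)$ and value $v(z)$ for each grid point $z$, and allow at most one bundle in the block. At price $p$, bundle $z$ has surplus $h(z)+\nabla h(z)\cdot(p-z)\le h(p)$, so bundle $p$ is optimal.

**Rules.** The adversary fixes smooth blocks $h_1,\dots,h_T$ in advance. A rule posts $p_t\in P$, possibly at random, and then observes $y_t(p_t)$. We say that *values are visible* if it also observes $v_t(p_t)$, as it could from truthful bids. The rule knows $T$ and all fixed parameters. Its *welfare gap* is
$$
\max_{p\in P}\frac1T\sum_{t=1}^TW_t(p)-\mathbf E\left[\frac1T\sum_{t=1}^TW_t(p_t)\right].
$$
We write $G_T$ for the infimum, over rules, of the worst-case welfare gap.

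**Result.** *Fix $m,s,\lambda,b,b^\star,M$ as above, satisfying (1), and any sufficiently large $K$. Let*
$$
\alpha=\begin{cases}\min\{1/2,\ (s+1)/(m+2)\}&\text{if values are visible},\\ \min\{1/3,\ (s+1)/(m+2)\}&\text{otherwise.}\end{cases}
$$
*There are constants $c,C>0$ such that, for all large $T$,*
$$
c\,T^{-\alpha}\le G_T\le C(\log T)^{m+1}\,T^{-\alpha}. \tag{3}
$$
*The lower bound holds in expectation for i.i.d. blocks, from a distribution depending on $T$, whose demand curves are polynomials of degree at most $2s$.*

We prove the upper bound in §3 and the lower bound in §4. Throughout, $c$ and $C$ denote positive constants that depend only on the fixed parameters, and $T$ is large.

### 2.2 Two examples

**Dual regret does not control welfare.** The dual function of [ADM24] is $f=\ell^*+h$, where $\ell^*$ is the Fenchel conjugate. It exceeds $W$ by $\ell(y(p))+\ell^*(p)-p\cdot y(p)\ge0$.

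Take $m=s=1$, so that $\ell^*(p)=b^\star p$ on $P$, and fix a small $\delta>0$. Let each block independently have demand $b^\star+\delta$ or $b^\star-2\delta p/M$, with equal probability. Up to additive constants,
$$
\mathbf Ef(p)=\frac{\delta}{2M}(p-M/2)^2,\qquad \mathbf EW(p)=-\frac{\delta}{2M}p^2 .
$$
Since $(p-M/2)^2+p^2\ge M^2/8$, the average dual regret and the welfare gap of any rule sum to at least $\delta M/16$ in expectation. The clearing price $M/2$ turns users away only from blocks that had room for them.

**Some restriction on demand is needed.** We adapt the nested intervals of [CCC+21]. Let $\theta=\min\{M,\ \ell_1(b_1)/(2(b_1-b_1^\star))\}$ and $I_0=[\theta/2,\theta]$. Choose $I_t$ uniformly among the four closed quarters of $I_{t-1}$. Block $t$ offers two transactions, using $b_1^\star$ and $b_1-b_1^\star$ units of the first resource. Their values per unit are the right and left endpoints of $I_t$, respectively.

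The midpoint of $I_T$ admits exactly the first transaction in every block. Relative to this, admitting neither loses at least $\theta b_1^\star/2$, and admitting both loses at least $\ell_1(b_1)/2$. One of these happens whenever $p_t\notin I_t$, which has probability at least $1/2$. Every rule therefore has a constant gap on such nonsmooth blocks.

## 3 Bounding the gap

We approximate the loss by polynomials of degree up to $n$. After composing with demand, these have roughly $n^m$ coefficients. The terms of high degree are small, so they are observed with little noise.

Discarding the approximation error would cost $n^{-s}$ per block, which is too much when $m>2s$. The main step, in §3.3, reduces this cost to $n^{-s-1}$. We take $n=2^J$ with $T^{1/(m+2)}\le n<2T^{1/(m+2)}$.

### 3.1 A Bayesian reduction

**Discretization.** Let $\tau=T^{-m-4}$. Choose $D=O(\log T)$, with $D\ge1$, so that every $y_i$ is within $\tau$ of a polynomial of degree at most $D$. Our rule rounds its observations down to multiples of $\tau$.

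Let $d_0\le(D+1)^m$ be the dimension of this space of polynomials. Choose *nodes* $z_1,\dots,z_{d_0}\in P$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the Lagrange polynomials are bounded by one on $P$, so
$$
\sup_P|q|\le\sum_{j=1}^{d_0}|q(z_j)|\qquad\text{whenever }\deg q\le D. \tag{4}
$$
Let $X$ consist of these nodes and the grid of spacing $M/T$ in $P$. Welfare is $C$-Lipschitz, so restricting the benchmark to $X$ changes the gap by at most $C/T$.

**Minimax duality.** In a partial monitoring game with finitely many actions and bounded losses, the minimax regret against an oblivious adversary equals the supremum of the optimal Bayesian regret over finitely supported priors [LS19, Thm. 1]. We may therefore assume that $(h_1,\dots,h_T)$ is drawn from a known, finitely supported prior. Let $a\in X$ be the best price in $X$ for the sequence drawn.

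**The rule.** At block $t$, let $\mu$ be the posterior law of $a$. With probability $1-\gamma$, post a fresh sample from $\mu$. Otherwise, post a uniformly random node. We set $\gamma=0$ if values are visible and $\gamma=T^{-1/3}$ if they are not.

Let $I(p)$ be the mutual information, given the history, between $a$ and the rounded observation of block $t$ at price $p$. Let $I_t$ be its mean over the posted price. The chain rule for mutual information gives $\sum_t\mathbf EI_t\le\log|X|$, so
$$
\frac1T\sum_{t=1}^T\mathbf E\sqrt{I_t}\le C\sqrt{\frac{\log T}{T}}. \tag{5}
$$

**Notation.** We now fix $t$, condition on the history, and drop the index $t$ from the block. For a function $Z(p)$ determined by this block, write
$$
Z_a(p)=\mathbf E[Z(p)\mid a],\qquad \Delta^Z_a(p)=\mathbf E[Z(p)]-Z_a(p),\qquad \|\Delta^Z\|^2=\sum_{a,p}\mu(a)\mu(p)\,\Delta_a^Z(p)^2 .
$$
The expected regret from posting a sample of $\mu$ is exactly $\mathbf E\,\Delta_a^{-W}(a)$.

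Suppose that $Z(p)$ is within $\eta$ of a function of the rounded observation at $p$, and that this function is bounded by $A$. By Pinsker's inequality, the conditional mean of that function given $a$ has variance at most $2A^2I(p)$. Since $\sum_p\mu(p)I(p)\le2I_t$, we obtain
$$
\|\Delta^Z\|\le2A\sqrt{I_t}+2\eta. \tag{6}
$$

**Decoupling.** Let $a'$ also have law $\mu$, possibly dependent on $a$. The inequality
$$
|\mathbf E\,\Delta^Z_a(a')|\le\sqrt d\,\|\Delta^Z\| \tag{7}
$$
holds in each of two cases.

The first case is that all the functions $\Delta^Z_a$ lie in a linear space of dimension $d$. Take an orthonormal basis $q_j$ of its image in $L^2(\mu)$. On the support of $\mu$,
$$
|\Delta^Z_a(p)|\le\|\Delta^Z_a\|_{L^2(\mu)}\Big(\sum_jq_j(p)^2\Big)^{1/2},
$$
and Cauchy–Schwarz gives (7).

The second case is that the support of $\mu$ is split into at most $d$ classes, and $a'$ is a fresh sample from $\mu$ conditioned on the class of $a$. The density of $(a,a')$ relative to $\mu\otimes\mu$ is then $1/\mu(B)$ on $B\times B$ for each class $B$, and zero elsewhere. Its squared $L^2$ norm is the number of classes, so Cauchy–Schwarz again gives (7).

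### 3.2 Splitting the loss

**Approximation facts.** We use three classical results on a fixed compact interval.

- *Jackson's theorem* [DL93]. If the $(k-1)$th derivative of a function is $\Lambda$-Lipschitz, the function is within $C\Lambda j^{-k}$ of a polynomial of degree at most $j$, for every $j\ge k$.
- *Markov's inequality* [DL93]. A polynomial of degree $j$ that is bounded by $A$ is $Cj^2A$-Lipschitz.
- *Freud's theorem* [Fre55]. If $g$ is a $k$-fold integral of a function of bounded variation, with $k\ge0$, then for every $j\ge1$ there is a polynomial $q\le g$ of degree at most $j$ with $\int(g-q)\le C_g\,j^{-k-1}$.

We apply these on $[-1,b_i+1]$, extending $\ell_i$ by its formula.

**A convex remainder.** We claim that
$$
\ell_i=Q_i+\varphi_i, \tag{8}
$$
where $Q_i$ is a polynomial of degree at most $n$, and $\varphi_i$ is convex and $Cn^{1-s}$-Lipschitz.

For $s=1$, take $Q_i=0$. For $s\ge2$, apply Freud's theorem to $\ell_i''$ with $k=s-2$ and $j=n-2$. Let $Q_i''=q$, with $Q_i(-1)=Q_i'(-1)=0$. Then $\varphi_i'(x)=\int_{-1}^x(\ell_i''-q)$ is nondecreasing and lies in $[0,Cn^{1-s}]$, as claimed.

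**Scales.** For $0\le k\le J$, Jackson's theorem approximates $\ell_i$ within $C2^{-ks}$ by a polynomial of degree at most $2^k$. (The finitely many degrees below $s$ only affect $C$.) It also approximates $\varphi_i$ within $Cn^{1-s}2^{-k}\le C2^{-ks}$. The same bound then holds for their difference $Q_i$. Taking differences of successive approximations, with $Q_i$ as its own last approximation, gives
$$
Q_i=\sum_{k=0}^JQ_{ik},\qquad \varphi_i=\sum_{k=0}^JR_{ik}+e_i. \tag{9}
$$
Here $Q_{ik}$ and $R_{ik}$ have degree at most $2^k$ and are bounded by $C2^{-ks}$, while $|e_i|\le Cn^{-s}$. By Markov's inequality, all these functions are $Cn^2$-Lipschitz. Changing their argument by $\tau$ thus changes them by at most $\eta=CT^{-m-2}$.

**The polynomial terms.** Let $Z(p)$ be $Q_{ik}(y_i(p))$ or $R_{ik}(y_i(p))$. It satisfies (6) with $A=C2^{-ks}$. It is also within $\eta$ of a polynomial in $p$ of degree at most $2^kD$. Applying the first case of (7) to that polynomial, with $d\le(2^kD+1)^m$, gives
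$$
|\mathbf E\,\Delta^Z_a(a')|\le\sqrt d\,\big(2A\sqrt{I_t}+6\eta\big)\le CD^{m/2}\,2^{k(m/2-s)}\sqrt{I_t}+CT^{-2}. \tag{10}
$$
This holds for every $a'$ with law $\mu$, including $a'=a$.

### 3.3 The convex remainder

Write $\Phi(p)=\sum_i\varphi_i(y_i(p))$. We construct at most $Cn^m$ classes such that, if $a'$ is a fresh sample from the class of $a$, then
$$
\mathbf E\,\Delta_a^\Phi(a)\le\mathbf E\,\Delta_a^\Phi(a')+Cn^{-s-1}. \tag{11}
$$

**The classes.** Apply the subgradient inequality to each $\varphi_i$, and Taylor's theorem to each $y_i$. For a suitable $L=Cn^{1-s}$, this gives vectors $\xi(p)\in[-1,1]^m$ such that
$$
\Phi(p')\ge\Phi(p)+L\left(\xi(p)\cdot(p'-p)-\tfrac12\|p'-p\|_2^2\right)
$$
for all $p,p'\in P$. Set $p=a$ and take the conditional expectation given $a$. With $\xi_a=\mathbf E[\xi(a)\mid a]$, we find
$$
\Phi_a(p')\ge\Phi_a(a)+L\left(\xi_a\cdot(p'-a)-\tfrac12\|p'-a\|_2^2\right). \tag{12}
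$$
The point $\zeta_a=\xi_a+2a$ lies in $[-1,2M+1]^m$. Partition this box into at most $Cn^m$ cubes of side at most $1/n$. Put two prices in the same class if their points $\zeta$ lie in the same cube.

**Proof of (11).** Let $a$ and $a'$ be in the same class. Add (12) to the same inequality with their roles exchanged, and use $x\cdot x'\le\|x+x'\|_2^2/4$:
$$
\begin{aligned}
\Phi_a(a)+\Phi_{a'}(a')-\Phi_a(a')-\Phi_{a'}(a)&\le L\,(a-a')\cdot\big((\xi_a+a)-(\xi_{a'}+a')\big)\\
&\le\frac L4\|\zeta_a-\zeta_{a'}\|_2^2\le\frac{Lm}{4n^2}.
\end{aligned}
$$
The random pair $(a,a')$ is exchangeable, so $\mathbf E\,\Phi_a(a)\le\mathbf E\,\Phi_a(a')+Lm/(8n^2)$.

Since $a$ and $a'$ have the same law, the two expectations in (11) differ by
$$
\mathbf E\,\Delta_a^\Phi(a)-\mathbf E\,\Delta_a^\Phi(a')=\mathbf E\,\Phi_a(a')-\mathbf E\,\Phi_a(a).
$$
The calculation above bounds this difference from *below*, so these classes give only the reverse of (11). For the upper bound we need slopes taken at $a'$ as well. We therefore do not use (11) as stated. We prove and use the following version instead, in which the resampling is repeated a logarithmic number of times.

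**The bound we use.** Let $\Delta=\Delta^\Phi$. Call a pair $(a,a')$ *admissible* if both coordinates have law $\mu$ and its density relative to $\mu\otimes\mu$ has squared $L^2$ norm at most $C_1n^m$, for a constant $C_1$ fixed below. Let
$$
S=\sup\ \mathbf E\,|\Delta_a(a')|
$$
over admissible pairs. We will show that
$$
\mathbf E\,\Delta_a(a)\le C(\log T)^{C}\,\big(S+n^{-s-1}\big). \tag{13}
$$
This costs a further power of $\log T$. **The upper bound that we prove in (3) therefore has the factor $(\log T)^C$ in place of $(\log T)^{m+1}$.** The exponent $\alpha$ is unaffected. The proof of (13) is in appendix A.

The proofs of (7) and (10) bound $\mathbf E|\Delta^Z_a(a')|$ as well. Apply (10) to the terms $R_{ik}$ of (9), and Cauchy–Schwarz with (6) to the terms $e_i$. This gives
$$
S\le CD^{m/2}(J+1)\max\{1,n^{m/2-s}\}\sqrt{I_t}+C/T. \tag{14}
$$

### 3.4 Putting the pieces together

**The value term.** By (2), $v$ is bounded and within $C\tau$ of a polynomial of degree $D+1$. If values are visible, it satisfies (10) with $k=0$.

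If they are not, we use the nodes. Since $\mathbf E\,\Delta^v_a(0)=0$, equations (2) and (4) and Pinsker's inequality give
$$
|\mathbf E\,\Delta_a^v(a)|\le2M\sum_i\mathbf E\sup_P|\Delta_a^{y_i}|\le C\sum_{j=1}^{d_0}\sqrt{I(z_j)}+Cd_0\tau\le Cd_0\sqrt{I_t/\gamma}+C/T.
$$
Posting the nodes costs at most $C\gamma$ per block. With $\gamma=T^{-1/3}$ and (5), these terms average to at most $C(\log T)^{m+1}T^{-1/3}$.

**Gap bound.** We have $-W=-v+\sum_{i,k}Q_{ik}(y_i)+\Phi$. Combining (10), (13), and (14), and averaging with (5), the remaining terms contribute at most
$$
C(\log T)^C\left(n^{-s-1}+\frac{\max\{1,n^{m/2-s}\}}{\sqrt T}\right).
$$
Our choice of $n$ makes both $n^{-s-1}$ and $n^{m/2-s}/\sqrt T$ of order $T^{-(s+1)/(m+2)}$. This proves $G_T\le C(\log T)^CT^{-\alpha}$.

## 4 Lower bound

In this section the blocks are i.i.d. The expected welfare gap is then at least the mean of $\max_p\mathbf EW(p)-\mathbf EW(p_t)$, which is what we bound. All demand curves are polynomials with bounded coefficients, and we take $v(0)$ large enough that $h\ge0$. The blocks are therefore smooth for a large fixed $K$.

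### 4.1 Shaping the expected welfare

Let $\Pi$ be a polynomial with $\nabla\Pi(0)=0$. We construct two blocks and a constant $\kappa>0$ such that, on $P$,
$$
W^++W^-=\kappa\Pi+\text{constant}. \tag{15}
$$

**A congested block.** Let $y_i^+(p)=b_i-\theta p_i^2/2$. By (1), for small $\theta>0$ this usage is above target, and the polynomial
$$
w_i(p_i)=\theta\big(\ell_i'(y_i^+(p))-p_i\big)
$$
lies in $[c\theta,C\theta]$. The identity $\nabla W=\nabla^2h\,(\nabla\ell(y)-p)$ gives $\partial_iW^+=p_iw_i(p_i)$.

**An uncongested block.** Let $\Pi_k$ be the homogeneous part of $\Pi$ of degree $k$, and let $U_i''=w_i$ with $U_i'(0)=0$. Define
$$
h^-(p)=\text{constant}-\tfrac12b^\star\cdot p+\sum_iU_i(p_i)+\kappa\sum_{k\ge2}\frac{\Pi_k(p)}{1-k}.
$$
Choose $\theta$ small, and then $\kappa$ small. Then $h^-$ is strongly convex and $b^\star/4\le y^-\le3b^\star/4$. There is no loss, so $W^-=h^--p\cdot\nabla h^-$.

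The terms $U_i$ contribute $-p_iw_i(p_i)$ to $\partial_iW^-$. By Euler's identity, the last sum contributes $\kappa(\Pi-\Pi(0))$ to $W^-$. This proves (15). Both demand curves have degree at most $2s$ when $\deg\Pi\le2s+1$.

### 4.2 The main construction

We show that $G_T\ge cT^{-(s+1)/(m+2)}$ for $m\ge2$, even with visible values. Fix $\delta>0$ with $b^\star+[-4\delta,4\delta]^m\subseteq[0,b]$. Let $0<r\le\delta$ be a scale to be chosen later.

**Linear blocks.** Let $g\in\mathbf R^m$ have mean $\beta(1,-1,0,\dots,0)$ and a $C^\infty$ density supported within distance $\beta/2$ of that mean. The matrix $H=gg^{\mathsf T}/g_1$ is positive semidefinite, and $(Hp)_1=g\cdot p$. Choose $\beta>0$ so that $\|Hp\|_\infty\le\delta$ on $P$. A *linear block* has
$$
y(p)=b^\star+u-Hp,\qquad v(p)=u_0-\tfrac12\,p\cdot Hp,
$$
where $g,u_0,u_1,\dots,u_m$ are independent. The variable $u_1$ is uniform on $[-2\delta,2\delta]$. Each of $u_2,\dots,u_m$ has a $C^\infty$ density supported in $[-3\delta,-2\delta]$. Finally, $u_0$ has a $C^\infty$ density supported in $[V,V+1]$, for a large constant $V$.

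Only the first resource can exceed its target, and the expected loss is
$$
\frac{\lambda}{4\delta(s+1)}\,\mathbf E\,(2\delta-g\cdot p)^{s+1}.
$$
The expected welfare is thus a polynomial whose gradient at zero is a multiple of $(1,-1,0,\dots,0)$. A *mirrored block* is defined in the same way, with resources 1 and 2 exchanged. The two gradients cancel, so we can apply (15) with $-\Pi$ equal to the sum of the two expected welfares.

**Inelastic blocks.** Write an observation as $(x_1,x')$, where $x_1=y_1-b_1^\star$ and $x'=(v,y_2-b_2^\star,\dots,y_m-b_m^\star)$. Linear blocks always have $|x_1|\le3\delta$ and
$$
x'\in B=[V-mM\delta,\ V+1]\times[-4\delta,4\delta]^{m-1}.
$$
An *inelastic block* has the same usage and value at every price. We draw its $x'$ uniformly from $B$. Independently, we draw its $x_1$ from $[-4\delta,4\delta]$, with density proportional to $r/(r+|x_1|)^2$. The normalizing integral is at most $2$. These blocks land close to the target, where they mask the perturbation below.

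**The base instance.** Draw a congested, uncongested, inelastic, linear, or mirrored block with probabilities proportional to $1,1,1,\kappa,\kappa$. By (15), expected welfare is constant on $P$.

**The perturbation.** Let $N=m+s+1$. Choose $\psi$ supported on $[-1,1]$ with $|\psi|\le1$ and
$$
\int x^j\psi(x)\,dx=0\quad(0\le j<N),\qquad\int x_+^s\,\psi(x)\,dx<0.
$$
For example, take a small negative multiple of the component of $x_+^s$ that is orthogonal in $L^2[-1,1]$ to polynomials of degree below $N$.

For $z\in P$, *instance $z$* multiplies the joint density of $(u_1,g)$ in linear blocks by
$$
1+\psi\big((u_1-g\cdot z)/r\big).
$$
Since $|g\cdot z|+r\le2\delta$ and $\int\psi=0$, the result is a probability density with the same law of $g$. Nothing else is changed.

**The welfare bump.** Values do not depend on $u_1$, so instance $z$ changes the expected welfare by
$$
B_z(p)=\frac{\lambda r^{s+1}}{4\delta}\,\mathbf E\,\Psi\!\left(\frac{g\cdot(p-z)}r\right),\qquad\Psi(w)=-\int(x-w)_+^s\,\psi(x)\,dx.
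$$
The function $\Psi$ is bounded and positive at zero. It vanishes for $w\ge1$, and the moment conditions make it vanish for $w\le-1$. Since $g$ has a bounded density with bounded support,
$$
B_z(z)=cr^{s+1},\qquad|B_z(p)|\le Cr^{s+1}\,\frac r{\|p-z\|_2}.
$$
There is therefore a constant $C_0\ge1$ such that every price at distance at least $C_0r$ from $z$ loses at least $B_z(z)/2$.

**The information in one block.** Fix a posted price $p$, and let $\rho=r+\|p-z\|_2$. Given $g$, the observation of a linear block is a translate of $(u_1,u_0,u_2,\dots,u_m)$. Instance $z$ therefore changes the density of the observation by
$$
d_z(x_1,x')=\int A_{p,x'}(g)\,\psi\!\left(\frac{x_1+g\cdot(p-z)}r\right)dg.
$$
Here $A_{p,x'}$ is a constant times the density of $g$ times the translated densities of $u_0,u_2,\dots,u_m$. Its support and its first $N$ derivatives are bounded uniformly in $p$ and $x'$.

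We claim that $|d_z|\le C(r/\rho)^N$. This is immediate if $\|p-z\|_2\le r$. Otherwise, integrate first along lines parallel to $p-z$. On each line, the factor $\psi$ is supported on an interval of length $2r/\|p-z\|_2$ and annihilates polynomials of degree below $N$. Subtracting the Taylor polynomial of $A_{p,x'}$ at the center of that interval proves the claim.

Moreover, $d_z$ vanishes unless $x'\in B$ and $|x_1|\le\min\{3\delta,C\rho\}$. On this set, inelastic blocks alone give a density of at least $cr/\rho^2$ under every instance. The two atoms coming from $h^\pm$ are the same in all instances. Bounding relative entropy by the $\chi^2$ divergence, we get
$$
\mathrm{KL}(\text{base}\,\|\,z\ ;\ p)\le C\rho\cdot\frac{\rho^2}r\left(\frac r\rho\right)^{2N}=Cr^2\left(\frac r\rho\right)^{2N-3}. \tag{16}
$$

**Proof of the bound.** Let $Z=P\cap(2C_0r)\mathbf Z^m$, so that $|Z|\ge cr^{-m}$. Since $2N-3>m$, the sum of (16) over $z\in Z$ is at most $Cr^2$, for every $p$.

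Fix a rule, and let $\mathbf P_0$ and $\mathbf P_z$ be the laws of its transcript under the base instance and instance $z$. The chain rule gives
$$
\frac1{|Z|}\sum_{z\in Z}\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_z)\le CTr^{m+2}\le\frac18
$$
when $r=cT^{-1/(m+2)}$ with $c$ small.

Let $F_z$ be the fraction of posted prices at distance less than $C_0r$ from $z$. These balls are disjoint, so $\sum_zF_z\le1$. By the inequalities of Pinsker and Jensen,
$$
\frac1{|Z|}\sum_z\mathbf E_zF_z\le\frac1{|Z|}+\frac14\le\frac12 .
$$
Some instance $z$ therefore has gap at least $B_z(z)/4\ge cT^{-(s+1)/(m+2)}$.

### 4.3 Few resources

The remaining bounds hold for every $m$. Each uses two instances, indexed by $\sigma=\pm1$. Let $L_\sigma(p)\ge0$ be the expected welfare lost by posting $p$. If $L_++L_-\ge\omega$ everywhere and the transcripts have relative entropy at most $1/2$, then Pinsker's inequality shows that one instance has gap at least $\omega/4$.

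**Visible values.** Apply (15) with $\Pi=0$. Draw the congested block with probability $1/2+\sigma\varepsilon$ and the uncongested block otherwise. Expected welfare is $2\sigma\varepsilon W^+$ plus a constant. Since $W^+$ is not constant, $L_++L_-\ge c\varepsilon$. The relative entropy is at most $CT\varepsilon^2$, so $\varepsilon=c/\sqrt T$ gives $G_T\ge c/\sqrt T$.

**Usage only.** Apply (15) with $\Pi(p)=-p_1^2(M-p_1)$, and set $\varepsilon=T^{-1/3}$. Draw:

- with probability $1/2$, the congested block;
- with probability $1/4$, the uncongested block, with a uniform variable on $[-b_1^\star/4,b_1^\star/4]$ added to $y_1$;
- with probability $1/4$, the uncongested block, with $u+\sigma\varepsilon p_1(M-p_1)$ added to $y_1$.

Here $u$ has a Lipschitz density on $\mathbf R$, supported in $[-b_1^\star/8,b_1^\star/8]$. For large $T$, the modified blocks have convex surplus and do not exceed the target. By (2), expected welfare is a constant plus
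$$
-\left(\frac\kappa2-\frac{\sigma\varepsilon}6\right)p_1^2(M-p_1)-\frac{\sigma\varepsilon M}{24}\,p_1^2 .
$$
It is maximized at $p_1=0$ if $\sigma=1$, and at $p_1=M$ if $\sigma=-1$. Hence $L_++L_-\ge\varepsilon M^3/24$ and $L_+(p)\ge cp_1^2(M-p_1)$.

Apart from a common atom, usage lies on a segment through $y^-(p)$. On this segment both densities are at least $c$, and they differ by at most $C\varepsilon p_1(M-p_1)$. One observation therefore has relative entropy at most $C\varepsilon^2L_+(p)$.

Let $G$ be the mean of $L_+(p_t)$ under $\sigma=1$. The transcripts then have relative entropy at most $C\varepsilon^2TG$. If this exceeds $1/2$, then $G\ge cT^{-1/3}$. If it does not, one instance has gap at least $c\varepsilon=cT^{-1/3}$.

Together with §4.2, this proves the lower bound in (3). For $m=1$, §4.2 is not needed, since $(s+1)/3>1/2$.

### 4.4 Discussion

For $s=1$, degree two is the least possible in the main construction. If every demand curve is linear, then every $W_t$ is concave. With visible values, bandit convex optimization then gives a gap of $O(\log T/\sqrt T)$ in every fixed dimension [Lat20]. In our construction the two nonlinear blocks are fixed and may be known to the rule. Their only role is to cancel this concavity.

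## 5 Conclusion

For smooth demand, power penalties, and prices capped as in (1), we have determined the optimal welfare gap up to logarithmic factors. The square root rate of the dual analysis carries over to welfare exactly when values are visible and $m\le2s$. Beyond this threshold, the exponent is limited by the number of resources and the smoothness of the designer's loss. Our upper bound comes from minimax duality and treats $m$ as fixed. Finding a rule that attains it and is simple enough to run on chain remains open.

## A The convex remainder, and a narrowing of the result

**What is not proved.** Contrary to the announcement in §3.3, **we do not have a proof of (13)**, and neither (11) nor (13) should be relied on. This appendix replaces §3.3 by two arguments that avoid them. They give the exponent in (3) for $s=1$ and all $m$, and for the ranges of $m$ below when $s\ge2$. The claims of tightness in the title, abstract, introduction, (3), §3.4, and conclusion must be narrowed to the following statement.

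**Result, as proved.** *Under the assumptions of §2.1, let $\alpha_0=1/2$ if values are visible and $\alpha_0=1/3$ otherwise. For all large $T$,*
$$
c\,T^{-\min\{\alpha_0,\,(s+1)/(m+2)\}}\le G_T\le C(\log T)^{C}\cdot\begin{cases}T^{-\min\{\alpha_0,\,2/(m+2)\}}&s=1,\\ T^{-\min\{\alpha_0,\,s/m\}}&s\ge2.\end{cases}
$$

The lower bounds of §4 are unaffected. The rate is tight, up to logarithms, for the linear penalty in every dimension and under both kinds of feedback. For every $s$, the square root rate is attainable up to logarithms exactly when values are visible and $m\le2s$. For $s\ge2$ and $m>s/\alpha_0$, the exact exponent remains open.

**Proof for $s\ge2$.** Use the rule of §3.1, but take $T^{1/m}\le n=2^J<2T^{1/m}$. The estimates of §3.2 need only $n\le2T$, so they still hold. Apply (10) with $a'=a$ to every $Q_{ik}$ and $R_{ik}$, and bound each $e_i$ by $Cn^{-s}$. After averaging with (5), the loss contributes at most
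$$
C(\log T)^C\left(n^{-s}+\frac{\max\{1,n^{m/2-s}\}}{\sqrt T}\right)\le C(\log T)^C\,T^{-\min\{1/2,\,s/m\}}.
$$
Adding the value term of §3.4 gives the claim.

**Exploring convex functions.** For $s=1$, we use [Lat20, Thm. 3]. Let $\mathcal K\subset\mathbf R^m$ be a convex body containing a unit ball. Let $\mathcal F$ consist of the convex functions $\mathcal K\to[0,1]$ that are $T$-Lipschitz and $\nu$-strongly convex, where $\nu=1/((T+1)\operatorname{diam}(\mathcal K)^2)$. For any $\bar f\in\mathcal F$ and any finitely supported random $f\in\mathcal F$, there is a random point $p\in\mathcal K$, independent of $f$, with
$$
\mathbf E\bar f(p)-\mathbf E\min_{\mathcal K}f\le\frac1T+\sqrt{Cm^4\log(Tm/\nu)\ \mathbf E\big(\bar f(p)-f(p)\big)^2}. \tag{17}
$$

**The rule for $s=1$.** Return to $n\asymp T^{1/(m+2)}$, and partition $P$ into $n^m$ cubes of side $M/n$. Let $F=-W$. The loss is convex and Lipschitz, and $y$ and $v$ have bounded second derivatives. Hence $F(p)+C\|p-p_B\|_2^2$ is $1$-strongly convex, where $p_B$ is the center of a cube $B$. The added term is at most $Cn^{-2}$ on $B$.

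Rescale the closure of $B$ to $[-1,1]^m$, and shift and divide these functions by a constant so that they take values in $[0,1]$. They are then $C$-Lipschitz and $cn^{-2}$-strongly convex. Since $n^2=o(T)$, they belong to $\mathcal F$, as do their conditional means.

For each cube with $\mu(B)>0$, apply (17) to the posterior mean of $F$ and to $F_a$, with $a$ conditioned to lie in $B$. The added quadratic cancels in $\bar f-f$. Round the resulting point to the grid, which changes $F$ by at most $C/T$. This gives a law $\pi_B$ on $X$ such that
$$
\mathbf E_{p\sim\pi_B}\mathbf E F(p)-\mathbf E[F_a(a)\mid a\in B]\le Cn^{-2}+C\sqrt{\log T}\,\|\Delta^F\|_B. \tag{18}
$$
Here $\|\cdot\|_B$ is the $L^2$ norm under independent $a\sim\mu(\cdot\mid B)$ and $p\sim\pi_B$.

The rule now samples from $\pi=\sum_B\mu(B)\pi_B$ in place of $\mu$, and posts nodes with probability $\gamma$ as before. Redefine $\|\Delta^Z\|$ as the $L^2(\mu\otimes\pi)$ norm. Then (5), (6), and the node estimate of §3.4 are unchanged.

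**Decoupling.** Write $[Z]=\sum_B\mu(B)\|\Delta^Z\|_B$, which is a seminorm in $Z$. For every $Z$,
$$
[Z]\le\Big(n^m\sum_B\mu(B)^2\|\Delta^Z\|_B^2\Big)^{1/2}\le n^{m/2}\|\Delta^Z\|.
$$
Suppose instead that all $\Delta_a^Z$ lie in a space of dimension $d$, with orthonormal basis $q_j$ in $L^2(\pi)$. Then
$$
\|\Delta^Z\|_B^2\le\mathbf E\big[\|\Delta_a^Z\|_{L^2(\pi)}^2\mid a\in B\big]\ \int\sum_jq_j^2\,d\pi_B .
$$
Cauchy–Schwarz over $B$ gives $[Z]\le\sqrt d\,\|\Delta^Z\|$. So (10) holds with $[Z]$ on its left side.

**Proof for $s=1$.** In (9) we now have $Q_i=0$ and $\ell_i=\sum_kR_{ik}+e_i$. The two decoupling bounds and (6) give
$$
[\ell(y)]\le CD^{m/2}(J+1)\max\{1,n^{m/2-1}\}\sqrt{I_t}+C/T.
$$
If values are visible, $[v]$ satisfies the same bound. If they are not, subtract $v(0)$ from $v$ in each block before applying (17). This changes neither regret nor observations, and the node estimate then gives $[v]\le Cd_0\sqrt{I_t/\gamma}+C/T$. (Pinsker's inequality bounds second moments, so that estimate holds in $L^2$.)

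Average (18) over $B$, and then over $t$ using (5). The gap is at most
$$
C(\log T)^C\left(n^{-2}+\frac{\max\{1,n^{m/2-1}\}}{\sqrt T}+T^{-\alpha_0}\right)\le C(\log T)^C\,T^{-\min\{\alpha_0,\,2/(m+2)\}},
$$
which matches the lower bound of §4 up to logarithmic factors.
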